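# When do inequalities linking few monomials describe the multilinear polytope? The downward closed case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull of the linearization of a multilinear 0-1 optimization problem, and call a valid inequality a *k-link* if it involves at most $k$ nonlinear monomials. Our main results concern families of monomials that are closed under taking subsets; these include all quadratic families. We prove that two maximal monomials of such a family occur together in a facet if and only if no third monomial separates them. We then characterize the classes of closed families whose polytopes are described by $k$-links for a fixed $k$: the parts that no monomial disconnects must not contain arbitrarily long paths. For hereditary classes of bounded degree, the same condition decides whether the number of facets is polynomial or exponential. For families that are not closed we obtain two one-sided results: bounded tree-depth is sufficient for a description by $k$-links, and, in bounded degree, bounded treewidth is necessary.

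**Keywords:** multilinear binary optimization, multilinear polytope, Boolean quadric polytope, facets, decomposition

## 1 Introduction

Let $U$ be a set of $n$ indices, and write $x^S=\prod_{i\in S}x_i$ for $S\subseteq U$. By a *family* we mean a collection $\Sigma$ of subsets of $U$, called *monomials*, which contains the empty set and all singletons. Its *degree* is the largest size of a monomial. Minimizing a polynomial
$$f(x)=\sum_{S\in\Sigma}a_Sx^S$$
over $\{0,1\}^U$ amounts to minimizing a linear function over the *multilinear polytope*
$$P^*(\Sigma)=\operatorname{conv}\big\{(x^S)_{\emptyset\ne S\in\Sigma}\ \big|\ x\in\{0,1\}^U\big\}.$$
In degree two, this is the Boolean quadric polytope of a graph [15].

The standard linearization relaxes $P^*(\Sigma)$ by treating each monomial separately. Crama and Rodríguez-Heck [3] introduced inequalities linking two monomials, and proved that they complete the description when there are only two nonlinear terms. They asked for further cases with a complete description, and what could be gained by linking three or more monomials. We address the limiting form of these questions. Suppose that *every* valid inequality with at most $k$ nonlinear monomials is available. For which structures does some fixed $k$ give the convex hull?

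Earlier characterizations concern particular classes of inequalities. The standard linearization is exact precisely for Berge-acyclic hypergraphs [2, 4], and the flower relaxation precisely for $\gamma$-acyclic hypergraphs [4]. The complete edge relaxation, which linearizes all subsets of every monomial, is exact precisely for $\alpha$-acyclic hypergraphs [7]. Facets can be dense even for $\beta$-acyclic hypergraphs [6]. On the computational side, Dettori and Di Gregorio [8] report strong bounds from inequalities that link three or four monomials.

We call $\Sigma$ *closed* if it contains every subset of each of its members. All quadratic families are closed, and so is the family linearized by the complete edge relaxation of any polynomial. We answer the above question completely for closed families.

Our first main result determines which monomials can be linked. Two maximal monomials of a closed family occur together in a facet exactly when no third monomial separates them (Theorem 1). Necessity follows from the decomposition theorem of Del Pia and Khajavirad [5], who also show by examples that its hypothesis cannot be dropped. Theorem 1 gives a converse for each individual closed family: its polytope has no decompositions other than those given by separating monomials (Corollary 1).

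Our second main result is a dichotomy (Theorem 2). Call a set of variables *prime* if it stays connected after the variables of any one monomial are removed. A class of closed families is described by $k$-links, for some fixed $k$, if and only if its prime sets do not contain arbitrarily long paths. If the class is also hereditary and of bounded degree, then its polytopes have polynomially many facets when this condition holds, and some of them have exponentially many when it fails. To our knowledge, both theorems are new already for the Boolean quadric polytope. For families that are not closed, we prove a sufficient condition (Proposition 2) and, in bounded degree, a necessary one (Theorem 3). These two conditions do not match.

For closed $\Sigma$, the points of $P^*(\Sigma)$ are the systems of marginals of binary random vectors. Theorem 2 therefore extends the line of Vorob'ev's theorem [16], which says when consistency on single monomials guarantees a joint distribution. Gyssens [12] characterized when $k$-wise consistency implies global consistency for relations over unrestricted domains. There the indecomposable parts must have bounded size, whereas in our setting they can be arbitrarily large.

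Section 2 defines $k$-links and collects their basic properties. Section 3 treats families of small tree-depth. Section 4 proves the result on two prescribed monomials, and Section 5 proves the dichotomy. Section 6 lists some open questions.

## 2 Definition and basic properties of $k$-links

**Definition 1.** A *$k$-link* is a valid inequality for $P^*(\Sigma)$ in which at most $k$ monomials of size two or more have a nonzero coefficient. The *link number* $\ell(\Sigma)$ is the least $k$ such that the $k$-links describe $P^*(\Sigma)$.

The 1-links define the standard linearization. By [3, Theorem 1], the 2-links in our sense define the relaxation introduced in that paper.

Let $V(\Sigma)$ be the space of functions on $\{0,1\}^U$ spanned by the $x^S$, $S\in\Sigma$. Valid inequalities correspond to nonnegative functions in $V(\Sigma)$. Since $P^*(\Sigma)$ is full-dimensional, its facets correspond to the extreme rays of this cone of functions. We call a generator of an extreme ray a *facet polynomial*. Thus $\ell(\Sigma)$ is the largest number of nonlinear monomials in a facet polynomial. We write $w(\Sigma)$ for the largest number of variables in a facet polynomial.

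**Remark 1.** Every nonnegative $F\in V(\Sigma)$ is a sum of facet polynomials, each of which vanishes at all zeros of $F$.

The graph $G(\Sigma)$, or simply $G$, has vertex set $U$. Two vertices are adjacent if some monomial contains both. The *restriction* of $\Sigma$ to $W\subseteq U$ is $\Sigma[W]=\{S\cap W\mid S\in\Sigma\}$, and its graph is the induced subgraph $G[W]$. If $\Sigma$ is closed, then $\Sigma[W]$ consists of the monomials contained in $W$. For $\{u,v\}\in\Sigma$, the *contraction* $\Sigma/uv$ is the image of $\Sigma$ when $u$ and $v$ are identified. Both operations preserve closedness. We abbreviate $X\cup\{v\}$ and $X\setminus\{v\}$ to $X+v$ and $X-v$.

**Lemma 1.** *Restriction and contraction increase neither $\ell$ nor $w$.*

*Proof.* The two operations correspond to the substitutions $x_i=1$ for $i\notin W$, and $x_u=x_v$. Let $F'$ be a facet polynomial of the smaller family. Replace each of its monomials by a preimage in $\Sigma$, and add a large multiple of $\sum_{i\notin W}(1-x_i)$, respectively of $(x_u-x_v)^2$. The result is a nonnegative $F\in V(\Sigma)$ which the substitution maps to $F'$.

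Decompose $F$ as in Remark 1. Since $F'$ is extreme, the substitution maps one summand to a positive multiple of $F'$. That summand has at least as many variables and nonlinear monomials as $F'$. □

The next lemma is a dual form of the decomposition theorem of [5].

**Lemma 2.** *Let $F\ge0$, and suppose that each monomial of $F$ is contained in $L$ or in $R$. Then $F=F_L(x_L)+F_R(x_R)$ with $F_L,F_R\ge0$. A monomial not contained in $L\cap R$ occurs in $F_L$ or $F_R$ if and only if it occurs in $F$.*

*Proof.* Write $F=p(x_L)+q(x_R)$, and let $\varphi(x_{L\cap R})$ be the minimum of $p$ over $x_{L\setminus R}$. Take $F_L=p-\varphi$ and $F_R=q+\varphi$. □

**Definition 2.** Let $\Sigma$ be closed. A nonempty set $W\subseteq U$ is *prime* if $G[W\setminus A]$ is connected or empty for every $A\in\Sigma$.

**Proposition 1.** *If $\Sigma$ is closed, then the variables of every facet polynomial form a prime set.*

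*Proof.* Let $W$ be the variable set of $F$. Suppose that $W\setminus A$ splits into nonempty sets $W_1,W_2$ with no edge between them. Apply Lemma 2 to $L=W_1\cup A$ and $R=W_2\cup A$. Every function of $x_A$ lies in $V(\Sigma)$, so both summands do. They are not proportional, since $F_L$ involves $W_1$ but not $W_2$, and $F_R$ involves $W_2$ but not $W_1$. Hence $F$ is not extreme. □

For a binary vector $z$, the *cell* $[z]_X$ is the function equal to 1 if $x_X=z_X$ and to 0 otherwise. It equals $\pm x^X$ plus terms indexed by proper subsets of $X$. *Switching* a variable means replacing $x_i$ by $1-x_i$. If $\Sigma$ is closed, switching preserves $V(\Sigma)$, and hence maps facet polynomials to facet polynomials.

## 3 Families of small tree-depth

A graph has *tree-depth* at most $t$ if its vertices can be arranged in a rooted forest such that every path from a root has at most $t$ vertices and every edge joins a vertex to one of its ancestors [13]. The following result does not need closedness. A related bound for bipartite Bell inequalities appears in [18].

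**Proposition 2.** *If $G(\Sigma)$ has tree-depth at most $t$, then $\ell(\Sigma)$ and $w(\Sigma)$ are at most $2^{t(t+3)/2}$.*

*Proof.* Every monomial is a clique of $G$, so it lies on a path from a root. Let $F$ be a facet polynomial. For a vertex $v$, let $U_v$ consist of $v$ and its descendants, and let $F_v$ be the sum of the terms of $F$ that meet $U_v$. Call $v$ *active* if $F_v\ne0$.

Let $v_1,\dots,v_m$ be active vertices with the same set $A$ of proper ancestors, and put $h=|A|$. Let $\varphi_i(x_A)$ be the minimum of $F_{v_i}$ over the variables in $U_{v_i}$, and put $H_i=F_{v_i}-\varphi_i\ge0$. No monomial meets two of the sets $U_{v_i}$. Therefore $F-\sum_iH_i$ is the minimum of $F$ over the variables in $\bigcup_iU_{v_i}$, and so is nonnegative.

Suppose that $m\ge2^h+2$. Then $\sum_{i<m}\theta_i\varphi_i=0$ for some $\theta\ne0$ with all $|\theta_i|\le1$. The function
$$H=\sum_{i<m}\theta_iH_i=\sum_{i<m}\theta_iF_{v_i}$$
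is a nonzero element of $V(\Sigma)$, and $F\pm H\ge0$. Since $F$ is extreme, $H$ is a multiple of $F$. This is impossible, because $H$ has no term meeting $U_{v_m}$. Hence $m\le2^{h+1}$.

The variables of $F$ are active, and so are the ancestors of active vertices. Thus there are at most $\sum_{j=1}^t2^{j(j+1)/2}<2^{1+t(t+1)/2}$ active vertices. Each is the deepest element of at most $2^{t-1}$ monomials, and both bounds follow. □

## 4 The case of two prescribed monomials

Throughout this section, $\Sigma$ is closed. A set *separates* $X$ from $X'$ if it meets every path of $G$ that starts in $X$ and ends in $X'$. Paths with one vertex are included. Thus $X$ and $X'$ are themselves separators, and every separator contains $X\cap X'$.

**Theorem 1.** *Let $S$ and $T$ be distinct maximal monomials of size at least two in a closed family $\Sigma$. Some facet of $P^*(\Sigma)$ has nonzero coefficients on both $S$ and $T$ if and only if no member of $\Sigma\setminus\{S,T\}$ separates $S$ from $T$.*

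We prove a stronger statement, suited to induction. It produces a nonnegative function together with a signed measure on its zeros. The measure will certify that the two monomials cannot come apart when the function is decomposed into facet polynomials.

### 4.1 Channels and transmissions

A *near-monomial* is a set $X\notin\Sigma$ such that $X-y\in\Sigma$ for some $y\in X$. A *measure* is any real function $\mu$ on a binary cube. Its *marginal* on $Y$ is obtained by summing over the coordinates outside $Y$. We write $\chi_Y(x)=\prod_{i\in Y}(1-2x_i)$.

**Definition 3.** A triple $(\Sigma,X,X')$ is a *channel* if $X$ and $X'$ are near-monomials, possibly equal, and no member of $\Sigma$ and no proper subset of $X$ or of $X'$ separates $X$ from $X'$.

**Definition 4.** A *transmission* from $X$ to $X'$ consists of a function
$$F=g+a[\alpha]_X+b[\beta]_{X'},\qquad g\in V(\Sigma),\quad a,b\ne0,$$
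and a measure $\mu$ on $\{0,1\}^U$ with the following properties.

* (T1) $F\ge0$.
* (T2) Every binary vector on $X$, and every binary vector on $X'$, extends to a zero of $F$.
* (T3) The measure $\mu$ is supported on the zeros of $F$. Its marginal on every member of $\Sigma$ is zero. Its marginals on $X$ and $X'$ are nonzero multiples of $\chi_X$ and $\chi_{X'}$.

Switching variables, or multiplying $F$ by a positive number, turns a transmission into a transmission.

Let $Q(X,z)$ be the subcube of points that agree with $z$ outside $X$. Let $\mu_{X,z}$ equal $\chi_U$ on this subcube and zero elsewhere. Its marginal on $X$ is $\pm\chi_X$, and its marginal on any set not containing $X$ is zero.

We begin with two explicit constructions. A set is *complete* to another if all edges between them are present.

**Lemma 3.** *Let $X,X'\notin\Sigma$ satisfy $X\cup X'=U$ and $A=X\cap X'\in\Sigma$. Put $D=X\setminus A$ and $B=X'\setminus A$. A transmission from $X$ to $X'$ exists in each of the following cases.*

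*(a) $D$ is complete to $B$.*

*(b) There are nonempty sets $M_1\subseteq D$ and $M_2\subseteq B$, with $M_1$ complete to $B$ and $M_2$ complete to $D$, whose union $M$ has the following properties: $|M|\ge3$, the set $Y=A\cup M$ is not in $\Sigma$, and $Y-m\in\Sigma$ for every $m\in M$.*

*Proof.* For two sets $Y_1,Y_2$ and a binary vector $z$, let $i(x)$ and $j(x)$ count the coordinates of $Y_1\setminus Y_2$ and of $Y_2\setminus Y_1$ in which $x$ differs from $z$. Define
$$J_z(Y_1,Y_2)=[z]_{Y_1}+[z]_{Y_2}-[z]_{Y_1\cap Y_2}+i(x)\,j(x).\tag{1}$$
For two disjoint pairs, this is a switching of one of Padberg's clique inequalities [15]. The sum of the first three terms is at least $-1$, and it is negative only if $i,j\ge1$. Hence $J_z\ge0$. Moreover,
$$J_z(Y_1,Y_2)=0\ \text{ if } i(x)j(x)=0\text{ and }x\text{ differs from }z\text{ somewhere in }Y_1\cup Y_2.\tag{2}$$
The last two terms of (1) belong to $V(\Sigma)$ whenever $Y_1\cap Y_2\in\Sigma$ and $Y_1\setminus Y_2$ is complete to $Y_2\setminus Y_1$.

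(a) The sets $D$ and $B$ are nonempty, since $A\in\Sigma$. Take $F=J_0(X,X')$ and $\mu=\mu_{X,0}-\mu_{X',0}$. By (2), $F$ vanishes on $Q(X,0)\cup Q(X',0)$ except at the origin, and $\mu$ vanishes at the origin. This gives (T3). A nonzero vector on $X$ extends to a zero of $F$ within $Q(X,0)$. The zero vector on $X$ extends to a unit vector supported in $B$. The same argument applies to $X'$, which proves (T2).

(b) Choose a three-element set $Z\subseteq M$ that meets both $M_1$ and $M_2$. Let $z=0$, and let $z'$ be the incidence vector of $Z$. Note that $Q(Y,z)=Q(Y,z')$. Put
$$F=J_z(X,Y)+J_{z'}(Y,X'),\qquad \mu=\mu_{X,z}-\mu_{Y,z}+\mu_{X',z'}.$$
The sets $X\cap Y$ and $Y\cap X'$ are in $\Sigma$, and the adjacencies needed for (1) hold by assumption. Furthermore,
$$[z]_Y+[z']_Y=[0]_{Y\setminus Z}\Big(\prod_{m\in Z}(1-x_m)+\prod_{m\in Z}x_m\Big).$$
The cubic terms in parentheses cancel, so every monomial of this function lies in some $Y-m$ with $m\in Z$. Thus $F$ has the required form, and $F\ge0$.

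Let $\Omega=Q(X,z)\cup Q(Y,z)\cup Q(X',z')$. Points of the first cube vanish on $M_2$, and points of the other two vanish on $D\setminus M_1$. So the product $ij$ in $J_z(X,Y)$ is zero on $\Omega$. The only point of $\Omega$ that agrees with $z$ on $X\cup Y$ is $z$ itself, because points of the third cube equal one on $Z\cap M_1$. By (2), $J_z(X,Y)$ vanishes on $\Omega\setminus\{z\}$. Symmetrically, $J_{z'}(Y,X')$ vanishes on $\Omega\setminus\{z'\}$. Since $\mu(z)=\mu(z')=0$, we obtain (T3).

A nonzero vector on $X$ extends to a zero of $F$ within $Q(X,z)$. The zero vector extends to a unit vector supported in $M_2$. The argument for $X'$ is symmetric, so (T2) holds. □

We also use a signed version of the gluing of marginals in [16]. Let $U=L\cup R$ and $Y=L\cap R$. Suppose that measures $\mu_L$ on $\{0,1\}^L$ and $\mu_R$ on $\{0,1\}^R$ have marginals on $Y$ that are nonzero multiples of $\chi_Y$. Then the marginals of
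$$\mu(x)=\mu_L(x_L)\,\mu_R(x_R)\,\chi_Y(x)\tag{3}$$
on $L$ and on $R$ are nonzero multiples of $\mu_L$ and $\mu_R$.

### 4.2 Existence of transmissions

**Proposition 3.** *Every channel has a transmission.*

*Proof.* We use induction on $|U|$. If $X=X'$, take $F=[0]_X-[0]_{X'}=0$ and $\mu=\mu_{X,0}$. Assume now that $X\ne X'$. By Definition 3, neither set contains the other. Unless stated otherwise, a separator is a set that separates $X$ from $X'$ in $G$.

For an inclusionwise minimal separator $Y$, let $L$ consist of $Y$ and of the vertices reachable from $X\setminus Y$ in $G-Y$. Put $R=(U\setminus L)\cup Y$. Then $X\subseteq L$, $X'\subseteq R$, and every monomial lies in $L$ or in $R$. A path from $X$ to $X'$ stays in $L$ until its first visit to $Y$, and stays in $R$ after its last visit. Consequently:

(S) Any set that separates $X$ from $Y$ in $G[L]$, or $Y$ from $X'$ in $G[R]$, is a separator.

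**Case 1: some minimal separator $Y\notin\{X,X'\}$ is a near-monomial.**

By minimality, $Y$ contains neither $X$ nor $X'$, so $L,R\ne U$. By (S), both $(\Sigma[L],X,Y)$ and $(\Sigma[R],Y,X')$ are channels. Let $(F_L,\mu_L)$ and $(F_R,\mu_R)$ be transmissions for them, with terms $b[\beta]_Y$ and $a'[\alpha']_Y$ on $Y$. Scale $F_R$ so that $|a'|=|b|$, and choose $y$ with $Y-y\in\Sigma$.

If $a'=-b$, switch the second transmission so that $\alpha'=\beta$. If $a'=b$, switch it so that $\alpha'$ and $\beta$ differ exactly at $y$. In both cases the two terms on $Y$ add up to an element of $V(\Sigma)$, so $F=F_L+F_R$ has the required form. (Cancelling a term in this way is also the idea behind triangular elimination for cut polytopes [1].)

The zeros of $F$ are the common zeros of $F_L$ and $F_R$. Property (T2) follows by applying it on one side and then on the other. Formula (3) gives (T3).

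**Case 2: some minimal separator has the form $Y=(X\setminus D)+v$, where $D\subseteq X$, $v\notin X$ and $X\setminus D\notin\Sigma$, or this holds with $X$ and $X'$ interchanged.**

We treat the first alternative, and allow $Y=X'$. The set $D$ is nonempty and disjoint from $R$, so $R\ne U$. Choose $y$ with $X-y\in\Sigma$. Then $y\notin D$, because $X\setminus D\notin\Sigma$. In particular, $D\in\Sigma$.

Let $\Sigma'$ consist of $\Sigma[R]$ and all subsets of $Y-y$. The sets $Y$ and $X'$ are separators, so neither is in $\Sigma$ and neither is a proper subset of $Y$. They are therefore near-monomials of $\Sigma'$. By (S), $(\Sigma',Y,X')$ is a channel. It has a transmission $(F_R,\mu_R)$, which we write as
$$F_R=g+h(x_{Y-y})+a[\alpha]_Y+b[\beta]_{X'},\qquad g\in V(\Sigma[R]).$$
After switching, we may assume that $\alpha_v=1$. Let $\widetilde F$ be obtained by substituting $x^D$ for $x_v$ in the second and third terms only. The second term becomes a function of $x_{X-y}$, hence an element of $V(\Sigma)$. The third becomes a nonzero multiple of a cell on $X$.

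It remains to enforce $x_v=x^D$. Let $K$ be the component of $G[L\setminus X]$ that contains $v$. For $u\in D$, some path from $X$ to $X'$ avoids $X-u$. This path starts at $u$ and meets $Y$ only in $v$, so $u$ has a neighbor $k_u\in K$. Define
$$\pi=x^D-x_v+2\sum_{u\in D}x_{k_u}(1-x_u)+2\sum_{ij\in E(G[K])}(x_i-x_j)^2\ \in V(\Sigma).$$
If $x$ is not constant on $K$, then $\pi\ge1$. If $x$ is constant on $K$, inspection of the two possible values shows that $\pi\ge0$, with equality exactly when the constant is $x^D$.

Put $F=\widetilde F+C\pi$ with $C$ large. Then $F\ge0$, and its zeros are the points where $\pi=0$ and $F_R=0$.

Note that $K\cap R=\{v\}$. To extend a vector on $X$, give all variables in $K$ the value $x^D$ and apply (T2) for $F_R$ on $Y$. To extend a vector on $X'$, apply (T2) for $F_R$ and then give all variables in $K\cup D$ the value $x_v$. This proves (T2).

Let $\mu_L$ equal $\chi_X$ at those points of $\{0,1\}^L$ that have the value $x^D$ throughout $K$ and vanish outside $X\cup K$. Let it be zero elsewhere. A monomial omits some element of $X\setminus D$, and changing that coordinate reverses the sign of $\mu_L$. So $\mu_L$ has zero marginal on every member of $\Sigma[L]$. Its marginal on $X$ is $\chi_X$. Its marginal on $Y$ is $\pm\chi_Y$, because $\chi_D$ sums to $(-1)^{|D|}$ over the vectors $x_D$ with $x^D=1$, and to $-(-1)^{|D|}$ over the others. Formula (3) now gives (T3).

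From here on, assume that neither Case 1 nor Case 2 applies. This has the following consequence.

(N) If $T$ is a monomial or a proper subset of $X$ or $X'$, and $T+v$ is a separator, then $T+v$ contains $X$ or $X'$.

Indeed, take a minimal separator $Y\subseteq T+v$. It contains $v$, since $T$ is not a separator, and it is not in $\Sigma$. Suppose that $Y\notin\{X,X'\}$. If $Y-v\in\Sigma$, then Case 1 applies. Otherwise $T\notin\Sigma$, so we may assume that $T\subsetneq X$. Then $v\notin X$, since no proper subset of $X$ is a separator, and Case 2 applies.

**Case 3: there is a vertex $v\notin X\cup X'$.**

The triple $(\Sigma[U-v],X,X')$ is a channel. Otherwise, a set $T$ as in (N) would separate $X$ from $X'$ in $G-v$. By (N), $T$ would then contain $X$ or $X'$, which is impossible. Take a transmission for the smaller channel, keep its function, and place its measure on the points with $x_v=0$.

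**Case 4: $U=X\cup X'$.**

Put $A=X\cap X'$, $D=X\setminus A$ and $B=X'\setminus A$. The separators are the sets that contain $A$ and meet all edges between $D$ and $B$. By Definition 3, every vertex of $D$ has a neighbor in $B$, and conversely. By Lemma 3(a), we may assume that
$$A\notin\Sigma\quad\text{or}\quad D\text{ is not complete to }B.\tag{4}$$

Suppose that $u\in D$ has only one neighbor $v\in B$. Then $X-u+v$ is a separator, and (N) gives $B=\{v\}$. So $D$ is complete to $B$, and $A\notin\Sigma$ by (4). But then Case 2 applies with $Y=X'$. Hence every vertex of $D$ has at least two neighbors in $B$, and conversely.

Say that an edge $uv$ with $u\in D$ and $v\in B$ has *type I* if $X-u+v\in\Sigma$, and *type II* if $X'-v+u\in\Sigma$.

Suppose first that some such edge $uv$ has neither type. We claim that contracting it gives a channel. By the preceding paragraph, no proper subset of the image of $X$ or of $X'$ separates after the contraction. Suppose that the image of a monomial $T$ separates. Then $T$ contains $u$ or $v$, and $T+u+v$ is a separator in $G$. By (N), this set contains $X$ or $X'$. If it contains $X$, then $u\notin T$, because $X\not\subseteq T$. Hence $X-u+v\subseteq T$, and the edge has type I. If it contains $X'$, the edge has type II in the same way. Both are excluded. In particular, the images of $X$ and $X'$, being separators, are not monomials. They are therefore near-monomials, and the claim follows.

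Take a transmission for the contracted channel. Replace each monomial of its part $g$ by a preimage in $\Sigma$, read its two cells on $X$ and $X'$, and add a large multiple of $(x_u-x_v)^2$. Place its measure on the points with $x_u=x_v$. This is a transmission for the original channel.

Suppose finally that every edge between $D$ and $B$ has a type. Then $A\in\Sigma$. For an edge $uv$ of type I, the vertex $v$ is adjacent to all of $D$. For an edge of type II, the vertex $u$ is adjacent to all of $B$. Let $D^*$ be the set of vertices of $D$ adjacent to all of $B$, and define $B^*\subseteq B$ likewise. Then $A\cup D^*\cup B^*$ is a separator, so it is not in $\Sigma$.

By (4), there is a vertex $u\in D\setminus D^*$. For every $v\in B^*$, the edge $uv$ must have type I, and so $(A\cup D^*)+v\in\Sigma$. The set $B^*$ is nonempty, since it contains the neighbors of $u$ in $B$. Symmetrically, $D^*\ne\emptyset$ and $(A\cup B^*)+u'\in\Sigma$ for every $u'\in D^*$.

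Choose an inclusionwise minimal $M\subseteq D^*\cup B^*$ with $A\cup M\notin\Sigma$. By the preceding paragraph, $M$ has at least two elements in each of $D^*$ and $B^*$. Lemma 3(b) applies and completes the proof. □

### 4.3 Linking and decomposition

*Proof of Theorem 1.* Suppose that a facet polynomial with variable set $W$ involves both $S$ and $T$, and let $A\in\Sigma\setminus\{S,T\}$. By maximality, $S\setminus A$ and $T\setminus A$ are nonempty. By Proposition 1, they are joined by a path in $G[W\setminus A]$. So $A$ does not separate $S$ from $T$.

Conversely, suppose that no member of $\Sigma_0=\Sigma\setminus\{S,T\}$ separates $S$ from $T$. The family $\Sigma_0$ is closed and contains all proper subsets of $S$ and of $T$. The separators of $S$ from $T$ are the same in $G(\Sigma_0)$ as in $G(\Sigma)$, because a minimal path from $S$ to $T$ uses no edge inside either set. Hence $(\Sigma_0,S,T)$ is a channel. Let $(F,\mu)$ be a transmission for it.

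The function $F$ belongs to $V(\Sigma)$ and has a nonzero coefficient on $x^S$. By Remark 1, some facet polynomial $H=\sum_{A\in\Sigma}h_Ax^A$ with $h_S\ne0$ vanishes on the support of $\mu$. By (T3),
$$0=\sum_x\mu(x)H(x)=h_S\sum_x\mu(x)x^S+h_T\sum_x\mu(x)x^T,$$
and both sums on the right are nonzero. Therefore $h_T\ne0$. □

**Remark 2.** If $U$ is prime and is not a monomial, then the condition of Theorem 1 holds for every pair of maximal monomials. In particular, any two variables occur together in a facet polynomial.

**Corollary 1.** *Let $\Sigma=\Sigma_1\cup\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ are closed families on $U$. The inequalities of $P^*(\Sigma_1)$ and $P^*(\Sigma_2)$ together describe $P^*(\Sigma)$ if and only if, for every prime set $W$ of $\Sigma$, the family $\Sigma[W]$ is contained in $\Sigma_1$ or in $\Sigma_2$.*

*Proof.* Sufficiency follows from Proposition 1. Suppose that the condition fails for $W$. Then $\Sigma[W]$ has maximal monomials $S\notin\Sigma_1$ and $T\notin\Sigma_2$. They are distinct and nonlinear, so some facet polynomial $F$ of $\Sigma[W]$ involves both.

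If the two systems described $P^*(\Sigma)$, Farkas' lemma would give $F=F_1+F_2$ with nonnegative $F_i\in V(\Sigma_i)$. After the variables outside $W$ are set to zero, each $F_i$ becomes a multiple of $F$. Both multiples are zero, since $F_1$ omits $S$ and $F_2$ omits $T$. This is a contradiction. □

**Remark 3.** Closedness cannot be dropped from Theorem 1. Let the nonlinear monomials be $S_i=\{2i-1,2i,2i+1,2i+2\}$ for $i=1,\dots,m$. Two consecutive monomials are linked by a 2-link of [3], but the relevant separators $S_i\cap S_{i+1}$ are not monomials, and the theory changes. Indeed, this family is $\gamma$-acyclic, so its polytope is described by flower inequalities [4], each of which involves at most three consecutive monomials. Its link number is thus at most three, although its graph has a long path and is not disconnected by any set all of whose subsets are monomials. So Theorems 1 and 2 fail for general families if these sets, along which the polytope decomposes [5], are taken as the separators.

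## 5 Complete descriptions by $k$-links

### 5.1 Three obstructions

**Lemma 4.** *Each of the following conditions implies $w(\Sigma)\ge m$.*

*(a) All pairs in some set of $m$ variables belong to $\Sigma$.*

*(b) $G$ has a chordless cycle of length $m\ge4$.*

*(c) $\Sigma$ is closed, and there are a set $M\notin\Sigma$ and an induced path $p_1,\dots,p_{m+2}$ that is disjoint from $M$ and complete to $M$.*

*Proof.* By Lemma 1, we may restrict $\Sigma$ to the variables concerned.

(a) Put $s=\sum_ix_i$. The function $(s-1)(s-2)\in V(\Sigma)$ is nonnegative, positive at the origin, and zero at every unit vector. By Remark 1, some facet polynomial has the same properties. It depends on every variable.

(b) This is well known from the odd-cycle inequalities [15]. It also follows from Remark 2. The restriction to the cycle is quadratic and prime, and the only prime set that contains two disjoint edges is the whole cycle.

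(c) We may assume that every proper subset of $M$ is a monomial. Put $q=p_{m+2}$, and restrict $\Sigma$ to $M\cup\{p_1,\dots,p_m,q\}$. For $z\in\{0,1\}^M$, let $\delta_z$ be the Hamming distance between $x_M$ and $z$, and put
$$E_z(\tau)=[z]_M+\tau(\delta_z-1).$$
This is the usual quadratization of a negative monomial [9]. It is nonnegative for $\tau\in\{0,1\}$, and for each $x_M$ it vanishes for at least one of these two values.

The function $\sigma=x_{p_1}-x_{p_2}+x_{p_3}-\dots\pm x_{p_m}$ takes values in $\{0,1\}$ when $x_{p_1}\ge\dots\ge x_{p_m}$. Let $e$ be a unit vector on $M$ and let $C$ be large. Define the nonnegative functions
$$F_1=E_0(\sigma)+C\sum_{i<m}x_{p_{i+1}}(1-x_{p_i}),\qquad F_2=E_e(x_q).$$
Every $x_M$ extends to a zero of $F_1$ and to a zero of $F_2$. Since $[0]_M+[e]_M\in V(\Sigma)$, we have $F_1+F_2\in V(\Sigma)$.

Write $F_1+F_2$ as a sum of facet polynomials $H$. Split each of them as $H=H_1+H_2$ by Lemma 2, with $L=M\cup\{p_1,\dots,p_m\}$ and $R=M+q$. Every zero of $F_1$ extends to a zero of $F_1+F_2$, and so is a zero of each $H_1$. The function $\sum H_1-F_1=F_2-\sum H_2$ depends only on $x_M$ and vanishes at the zeros of $F_1$. Hence it is identically zero.

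It follows that some $H_1$ has a nonzero coefficient on $x^M$. No other monomial of this $H_1$ contains $M$, because $M\notin\Sigma$. Thus $H_1$ remains a nonzero function of $x_M$ however the path variables are fixed.

Suppose that $H_1$ does not depend on $x_{p_i}$, where $i\le m$. The two nonincreasing assignments of the path with $i-1$ and $i$ ones differ only at $p_i$, and they give both values of $\sigma$. For every $x_M$, one of them yields a zero of $F_1$. So $H_1$ vanishes for every $x_M$ at these assignments, a contradiction. Hence $H_1$, and therefore $H$, involves all of $p_1,\dots,p_m$. □

### 5.2 The dichotomy for closed families

Theorem 1 links distant monomials, but this alone does not force a large facet, because a few vertices of high degree can make all distances small. The next proof deals with such vertices.

**Proposition 4.** *Let $\Sigma$ be closed and of degree at most $d$, let $U$ be prime, and let $w\ge2$ be an integer with $w(\Sigma)\le w$. Then every induced path of $G$ has fewer than $(2w)^{d+3}$ vertices.*

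*Proof.* By Lemma 4(b), $G$ has no chordless cycle of length greater than $\max\{w,3\}$. Say that a vertex outside an induced path $P$ *follows* $P$ if it has a neighbor among every $w$ consecutive vertices of $P$. Every vertex outside $P$ that is adjacent to both ends of $P$ follows $P$, since otherwise there would be a longer chordless cycle.

Put $n_j=(2w)^j\,w(w+3)$. We first show that the set of followers of an induced path with at least $n_0$ vertices is a monomial. Contract $w+3$ consecutive blocks of the path, each with $w$ vertices. This gives an induced path on $w+3$ vertices, complete to the set of followers, and it does not change which sets of followers are monomials. If the followers did not form a monomial, Lemmas 1 and 4(c) would give $w(\Sigma)\ge w+1$.

We now show by induction on $j$ that an induced path with at least $n_j$ vertices has at most $d-j$ followers. The case $j=0$ has just been proved. Let $P$ have at least $n_{j+1}$ vertices, and let $A\in\Sigma$ be its set of followers. By Remark 2, some facet polynomial involves both ends of $P$. By Proposition 1, these ends are joined by a path $Q$ that avoids $A$ and has at most $w$ vertices.

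For $q\in Q$, let $I_q$ be the smallest subpath of $P$, possibly empty, that contains all vertices of $P$ equal or adjacent to $q$. Suppose that every $I_q$ has fewer than $n_j$ vertices. Removing these subpaths from $P$ removes both ends and leaves at most $w-1$ subpaths, with more than $wn_j$ vertices in total. So $P$ has an interior subpath $P_0$ with $w$ vertices, none of which is in $Q$ or adjacent to $Q$. The two neighbors of $P_0$ on $P$ are connected through $(P\setminus P_0)\cup Q$. A shortest such connection forms, with $P_0$, a chordless cycle of length at least $w+3$. This is impossible.

Hence some $I_q$ has at least $n_j$ vertices. The vertex $q$ is not on $P$, since $P$ is induced and $n_j>3$. It is adjacent to both ends of $I_q$, and it is not in $A$. All vertices of $A+q$ therefore follow $I_q$. The induction hypothesis gives $|A|+1\le d-j$, as required.

For $j=d+1$ we conclude that no induced path has $n_{d+1}\le(2w)^{d+3}$ vertices. □

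We use the following theorem of Galvin, Rival and Sands [10]. *For all $r$ and $s$ there is $t$ such that every graph with a path on more than $t$ vertices contains an induced path on $r$ vertices or a subgraph $K_{s,s}$.* A class of families is *hereditary* if it is closed under restriction.

**Theorem 2.** *For a class $\mathcal C$ of closed families, the following are equivalent.*

*(a) There is $k$ such that the $k$-links describe $P^*(\Sigma)$ for every $\Sigma\in\mathcal C$.*

*(b) There is $t$ such that, for every $\Sigma\in\mathcal C$ and every prime set $W$ of $\Sigma$, each path in $G[W]$ has at most $t$ vertices.*

*If these conditions hold, then the number of facets of $P^*(\Sigma)$, for $\Sigma\in\mathcal C$, is bounded by a polynomial in the number $n$ of variables. If they fail, and $\mathcal C$ is hereditary and of degree at most $d$, then $\mathcal C$ has members with arbitrarily large $n$ whose polytopes have at least $2^{n/d}$ facets.*

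*Proof.* Assume (b), and let $F$ be a facet polynomial with variable set $W$. Then $W$ is prime, and $F$ is also a facet polynomial of $\Sigma[W]$. A depth-first search tree shows that $G[W]$ has tree-depth at most $t$. By Proposition 2, $F$ has at most $k=2^{t(t+3)/2}$ nonlinear monomials and at most $k$ variables. This proves (a). There are finitely many families on at most $k$ variables, so the number of facets is $O(n^k)$.

Assume (a), and let $\Sigma\in\mathcal C$ have degree $d$. For a monomial $S$ of size $d$, the cell $[0]_S$ is a facet polynomial of $\Sigma[S]$ with $2^d-d-1$ nonlinear terms. Lemma 1 gives $d\le k+1$. By Lemma 2, in a facet polynomial with more than one variable, every variable occurs in a nonlinear term. Hence $w(\Sigma)\le w$, where $w=k(k+1)+2$.

By Lemmas 1 and 4(a), $G$ has no $K_{w+1}$ minor, and so no subgraph $K_{w+1,w+1}$. For a prime set $W$, Proposition 4 applies to $\Sigma[W]$ and bounds the induced paths of $G[W]$ in terms of $k$. The theorem of Galvin, Rival and Sands now gives (b).

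Finally, let $\mathcal C$ be hereditary and of degree at most $d$, and suppose that (a) fails. Then there are facet polynomials $F$ with arbitrarily large variable sets $W$. Each is a facet polynomial of the corresponding restriction $\Sigma[W]\in\mathcal C$. Expand it as $F=\sum_{S\in\Sigma[W]}c_S\chi_S$. The sets $S$ with $c_S\ne0$ cover $W$ and have size at most $d$. Their incidence vectors therefore have rank $r\ge|W|/d$ over $\mathbb F_2$.

Switching the variables in $Z\subseteq W$ multiplies $c_S$ by $(-1)^{|S\cap Z|}$. This yields $2^r$ distinct facet polynomials. All have the same mean value $c_\emptyset>0$, so no two are proportional. □

**Remark 4.** Let the nonlinear monomials be the pairs $\{i,j\}\subseteq\{1,\dots,n\}$ with $1\le j-i\le3$, where $n\ge4$. The graph is chordal and has treewidth three. It is also 3-connected, so its vertex set is prime. By Theorem 1, some facet involves both $x_1x_2$ and $x_{n-1}x_n$, and by Proposition 1 it has at least $n/3$ variables. If the cubic monomials $x_ix_{i+1}x_{i+2}$ are linearized as well, then every prime set lies among four consecutive indices, and the 8-links give a complete description.

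### 5.3 Families that are not closed

Proposition 2 gives a sufficient condition for arbitrary families. For a necessary one, we use a theorem of Weißauer [17]. *For all $r$ and $s$, every graph of sufficiently large treewidth contains a chordless cycle of length greater than $r$ or a subgraph $K_{s,s}$.*

**Theorem 3.** *If a family $\Sigma$, closed or not, has degree at most $d$ and link number at most $k$, then the treewidth of $G(\Sigma)$ is bounded by a function of $d$ and $k$.*

*Proof.* Put $m=kd+4$. As in the preceding proof, $w(\Sigma)<m$. By Lemma 4(b), $G$ has no chordless cycle of length at least $m$. Fix $N>dm^3+2$. If the treewidth is large enough, then Weißauer's theorem, followed by Ramsey's theorem on both sides of the bipartite subgraph, gives an induced $K_{m,m}$ or a clique on $N$ vertices.

In the first case, the restriction of $\Sigma$ to $K_{m,m}$ is quadratic. Contracting a perfect matching gives all pairs on $m$ variables.

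In the second case, choose for every pair $i,j$ in the clique a monomial $S_{ij}$ that contains it. Let $W$ be a uniformly random $m$-element subset of the clique. The expected number of pairs $\{i,j\}\subseteq W$ with $S_{ij}\cap W\ne\{i,j\}$ is at most $\binom m2\,dm/(N-2)<1$. So for some $W$, all pairs in $W$ belong to $\Sigma[W]$.

In both cases, Lemmas 1 and 4(a) give $w(\Sigma)\ge m$, a contradiction. □

## 6 Conclusions

For closed families, a separating monomial is the only thing that prevents two maximal monomials from occurring in a common facet. This fact determines how far inequalities linking a bounded number of monomials can go: they give the convex hull exactly on the classes whose prime sets have no long paths. In hereditary classes of bounded degree that violate this condition, every description in the original variables has exponential size for infinitely many members.

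Three questions remain open. First, we do not have a characterization for families that are not closed. In bounded degree, the answer lies between bounded tree-depth and bounded treewidth, and Remarks 3 and 4 show that it is neither. Second, our bound on path length in terms of the link number passes through a Ramsey-type theorem, and we do not know whether it can be made polynomial in fixed degree. Third, the inequalities (1) are explicit and can be chained across separators, as in Proposition 3. We have not tested them computationally, and it would be interesting to compare them with 2-links [3], flower inequalities [4], odd $\beta$-cycle inequalities [11] and spanning-tree inequalities [8], for instance on the image restoration models of [3, 14].
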